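# Best Possible Large-Sample Bounds on Hypothesis Testing with a Given Divergence and a Bounded Log-Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espinosa, Silva and Piantanida bounded the optimal Type II error of an i.i.d. binary test using two features of the hypotheses: their divergence $D$ and a bound $C$ on the absolute log-likelihood ratio. We find the best possible bounds of this kind for large samples. We fix $0<D<C\tanh(C/2)$, allow randomized tests, and assume that the Type I restriction is sub-exponential with upper limit below $1/2$. The largest and smallest optimal Type II errors are both determined up to a factor $1+o(1)$. For all sufficiently large sample sizes, the largest is attained exactly by a Bernoulli pair. So is the smallest, provided that the Type I restriction avoids narrow windows below certain binomial tail probabilities. These windows contain levels at which no Bernoulli pair attains the minimum.

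**Index Terms.** Hypothesis testing, finite-length analysis, least favourable distributions, moderate deviations, lattice effects.

## I. Introduction

Consider testing $H_0:X_1^n\sim P^n$ against $H_1:X_1^n\sim Q^n$. A test $\phi$ takes values in $[0,1]$ and gives the probability of rejecting $H_0$. The optimal Type II error at level $\epsilon\in(0,1)$ is
$$\beta_n(\epsilon)=\min\{\mathbb E_{Q^n}(1-\phi):\ \mathbb E_{P^n}\phi\le\epsilon\}.$$
Write $Y=\log(dP/dQ)$. Under $P$, its mean is $D=D(P\|Q)$, and we denote its variance by $\sigma^2$. For a single pair, the basic result is Strassen's expansion.

**Lemma 1** ([2]). *For a finite alphabet, $0<\sigma<\infty$ and fixed $\epsilon$,*
$$\log\beta_n(\epsilon)=-nD-\sigma\sqrt n\,\Phi^{-1}(\epsilon)-\tfrac12\log n+O(1).$$

Espinosa, Silva and Piantanida allowed the level to vanish, and gave explicit bounds that require very little knowledge of the pair.

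**Lemma 2** ([1]). *Let the alphabet be finite, $|Y|\le C$, $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$. Put $\delta_n=C\sqrt{2\log(1/\epsilon_n)/n}$. For large $n$,*
$$(1-\epsilon_n-\delta_n)e^{-n(D+\delta_n)}\le\beta_n(\epsilon_n)\le e^{-n(D-\delta_n)}.$$

### A. Worst-Case Context and Contribution

How far can Lemma 2 be improved without knowing more than $D$ and $C$? The answer is given by the maximum and minimum of $\beta_n(\epsilon_n)$ over all pairs with these parameters, on all alphabets.

We study both problems for fixed $0<D<C\tanh(C/2)$ and sub-exponential levels with upper limit below $1/2$. For large $n$, we solve the maximization exactly. We also solve the minimization exactly away from an explicit family of exceptional levels, and show that the exception is necessary. Closed asymptotic formulas hold without that exception.

### B. Related Work

For a given pair, Lemma 1 has explicit versions [3], and counterparts for moderate [4] and large deviations [5]. Bruno, Vandenbroucque and Esposito [6] give finite-sample bounds in terms of Rényi divergences. These results use more information than $(D,C)$. The converse of Liu, van Handel and Verdú [7] uses only $D$ and a likelihood ratio bound. Like the lower bound in Lemma 2, it lies below $e^{-nD}$, whereas the true minimum in our regime lies far above $e^{-nD}$.

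Exact extremal results are known in differential privacy. The smallest $\beta_n$ was found in [8] given $C$ alone, and in [9] given $C$ and the total variation distance. Under a constraint on the range of $Y$, the problem reduces to a family of Bernoulli pairs [10]. These reductions rely on simulating every pair from a dominating one. That method fails here: if one pair can be simulated from another with the same finite divergence, the two are equivalent.

The closest work in method is that of He and Cheng [11] on the Berry–Esseen constant for large $n$. They also pass from asymptotics to an exact inequality through lattice smoothing and stability near a two-point law. We also borrow the cut criterion of [14], Esseen's treatment of lattice corrections [12], the saddlepoint expansion of [13] and Bentkus's log-concave majorant [15]. The pointwise inequalities in Sections IV-5 and IV-6 are of reverse Pinsker type, as in [16].

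### C. Notation and Organization

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $a_n\sim b_n$ means $a_n/b_n\to1$. The letters $A,c$ denote positive constants that do not depend on $n$ and may change between occurrences. The binary divergence is $d(p\|q)$. Under $\mathbb P_x$, the variable $K$ is binomial $(n,x)$, and $\pi_k(x)=\mathbb P_x(K=k)$. Other probabilities are taken under $H_0$.

Section II states the result, Section III draws practical consequences, and Section IV contains the proofs.

## II. Main Result

The error $\beta_n(\epsilon)=\beta_n(\epsilon;\mu)$ depends only on the law $\mu$ of $Y$. The possible laws form the weakly compact convex set
$$\mathcal M=\Big\{\mu\text{ a probability on }[-C,C]:\ \int y\,d\mu=D,\ \int e^{-y}d\mu=1\Big\}.$$
Each is realized by $P=\mu$ and $dQ=e^{-y}d\mu$. Bounding $e^{-y}$ by its chord gives $D\le C\tanh(C/2)$, and equality leaves only one law. Define
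$$\overline\beta_n(\epsilon)=\max_{\mu\in\mathcal M}\beta_n(\epsilon;\mu),\qquad \underline\beta_n(\epsilon)=\min_{\mu\in\mathcal M}\beta_n(\epsilon;\mu).$$

We call a law with two atoms *binary*. It comes from a Bernoulli pair with parameters $p>q$. Its atoms and their distance are
$$y_1=\log\frac pq,\qquad y_0=\log\frac{1-p}{1-q},\qquad h=y_1-y_0.$$
Let $q(p)<p$ solve $d(p\|q)=D$, and let $\mu_p$ be the resulting law. Implicit differentiation gives
$$p\,y_1'(p)=1-\frac h{1-e^{-h}}<0,\qquad (1-p)\,y_0'(p)=\frac h{e^h-1}-1<0.\tag{1}$$
Thus $y_1$ falls from $\infty$ to $D$, and $y_0$ falls from $0$ to $-\infty$. Define $p_{\rm U}$ by $y_1=C$ and $p_{\rm L}$ by $y_0=-C$.

At the point where $y_1=-y_0$, we have $D=y_1\tanh(y_1/2)$. Hence $p_{\rm U}<p_{\rm L}$ when $D<C\tanh(C/2)$. The binary members of $\mathcal M$ are the $\mu_p$ with $p\in[p_{\rm U},p_{\rm L}]$. Subscripts U and L refer to these two endpoints.

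For $\theta=k+\vartheta$, with $k$ an integer and $0\le\vartheta<1$, put
$$T_\theta(x)=\mathbb P_x(K\ge k)-\vartheta\pi_k(x).$$
The Neyman–Pearson threshold $\theta_n(p)$ solves $T_\theta(p)=1-\epsilon_n$. We call its fractional part the *phase* of $p$. The optimal Bernoulli error is
$$b_n(p,q)=T_{\theta_n(p)}(q),\qquad b_n(p)=b_n(p,q(p)).$$

Finally, let $z_n=\Phi^{-1}(1-\epsilon_n)$. For $Y\sim\mu$, set
$$\Lambda_\mu(s)=\log\mathbb Ee^{-sY},\qquad E_\mu(r)=\sup_{0<s<1}\frac{-\Lambda_\mu(s)-(1-s)r}{s},\qquad \kappa_\mu=\frac{\mathbb E(Y-D)^3}{6\sigma_\mu^2},$$
$$B_n(\mu)=\frac{\exp\{\kappa_\mu-nE_\mu(z_n^2/2n)\}}{\sigma_\mu\sqrt{2\pi n}}.$$
Here $E_\mu$ is Hoeffding's exponent. We also need
$$\psi(h)=\frac h2\coth\frac h2-1,\qquad \overline m(h)=e^{\psi(h)},\qquad \underline m(h)=\frac{h/2}{\sinh(h/2)}.$$

**Theorem 1.** *Fix $0<D<C\tanh(C/2)$. Assume that $\limsup\epsilon_n<1/2$ and $\log(1/\epsilon_n)=o(n)$.*

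*(i) As $n\to\infty$,*
$$\overline\beta_n(\epsilon_n)\sim\overline m(h_{\rm U})B_n(\mu_{\rm U}),\qquad \underline\beta_n(\epsilon_n)\sim\underline m(h_{\rm L})B_n(\mu_{\rm L}).$$

*(ii) For all large $n$, every maximizing law is binary, and*
$$\overline\beta_n(\epsilon_n)=\max_{p_{\rm U}\le p\le p_{\rm U}+2/n}b_n(p).$$

*(iii) Assume also that the phase of $p_{\rm L}$ has upper limit below $1$. Let $k_n=\lfloor\theta_n(p_{\rm L})\rfloor$, and let $p_n$ solve $\mathbb P_{p_n}(K<k_n)=\epsilon_n$. For all large $n$, the only minimizing law is $\mu_{p_n}$, and*
$$\underline\beta_n(\epsilon_n)=\mathbb P_{q(p_n)}(K\ge k_n).$$

*(iv) The extra assumption in (iii) cannot be dropped. Suppose that $\theta_n(p_{\rm L})$ is an integer for every $n$. Then for each large $n$ there is $\epsilon_n'<\epsilon_n$ such that no binary law is a minimizer at any level in $(\epsilon_n',\epsilon_n)$.*

### A. Interpretation and Discussion of Theorem 1

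**1:** If $\epsilon_n\to0$, part (i) and Lemma 4(a) below give the sharp range
$$\sigma_{\rm L}-o(1)\le\frac{\log\beta_n(\epsilon_n)+nD}{\sqrt{2n\log(1/\epsilon_n)}}\le\sigma_{\rm U}+o(1).$$
Here $0<\sigma_{\rm L}<\sigma_{\rm U}\le h_{\rm U}/2<C$. Lemma 2 gives the range $[-C,C]$. Its upper constant can therefore always be lowered, and its lower constant can be made positive.

**2:** The extremal pairs vary with $n$ and $\epsilon_n$. They move by $O(1/n)$ to position the lattice of log-likelihood values relative to the threshold. This produces the factors $\overline m$ and $\underline m$.

**3:** Restricting to finite alphabets does not change the supremum or the infimum. Indeed, Carathéodory's theorem, applied on each cell of a fine partition, shows that finitely supported laws are dense in $\mathcal M$. Requiring $\max|Y|=C$ changes nothing either, since one can mix in a small amount of $\mu_{\rm U}$.

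**4:** Part (i) also holds for deterministic tests on finite alphabets, which is the setting of [1]. By Lemma 3 below, $\sigma_{\rm L}^2\le\sigma^2\le4C^2(1-P(\{x\}))$ for every letter $x$. So every sequence has probability at most $e^{-cn}$. An optimal test needs to randomize on only one sequence, so the deterministic optimum lies between $\beta_n(\epsilon_n)$ and $\beta_n(\epsilon_n-e^{-cn})$. This changes $z_n$ by an exponentially small amount and leaves (i) unchanged.

The value in (iii) is attained by a deterministic test. Part (ii) is claimed only for randomized tests.

**5:** The proof gives no explicit sample size from which (ii)–(iv) hold. It also does not identify the minimizers at the exceptional levels.

## III. Practical Implications of Theorem 1

The formulas are easy to evaluate. A binary law has $\sigma^2=h^2p(1-p)$ and $\kappa=h(1-2p)/6$. For small $r$, its exponent is $E(r)=d(x\|q)$, where $x\in(q,p)$ solves $d(x\|p)=r$.

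For example, take $C=\log4\approx1.386$ and $D=\frac12\log(16/7)\approx0.413$.

| Endpoint | $p$ | $q$ | $h$ | $\sigma$ | Factor in (i) |
|---|---|---|---|---|---|
| U | 0.500 | 0.125 | 1.946 | 0.973 | 1.346 |
| L | 0.854 | 0.415 | 2.108 | 0.745 | 0.836 |

At $n=1000$ and $\epsilon_n=1/n$, the expressions in Lemma 2 give about $[-576.5,-250.4]$ for $\log\beta_n$. Those in Theorem 1(i) give about $[-347.5,-327.2]$. The latter are asymptotic approximations. For a guarantee at a specified sample size, the pair $\mu_{\rm U}$ can be used as follows.

**Proposition 1.** *Let $0<D<C\tanh(C/2)$. For every $n\ge1$ and $\epsilon\in(0,1)$,*
$$\beta_n(\epsilon;\mu_{\rm U})\le\overline\beta_n(\epsilon)\le e^{1+h_{\rm U}}\beta_n(\epsilon/e;\mu_{\rm U}).$$

## IV. Proofs of Theorem 1 and Proposition 1

Let $S_n=Y_1+\dots+Y_n$ and $F_n(t)=\mathbb E\min\{1,e^{t-S_n}\}$. This is the least possible value of the Type I error plus $e^t$ times the Type II error. The Neyman–Pearson lemma gives
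$$\beta_n(\epsilon;\mu)=\max_t e^{-t}(F_n(t)-\epsilon).\tag{2}$$
Any $t$ with $\mathbb P(S_n<t)\le\epsilon\le\mathbb P(S_n\le t)$ attains the maximum. We may thus take $|t|\le nC$, so $\beta_n$ is continuous in $(\epsilon,\mu)$.

The function $F_n$ is concave in $e^t$. It is the distribution function of $S_n-W$, where $W$ is an independent standard exponential variable. In the sense of distributions, $F_n'-F_n''$ is the law of $S_n$.

Steps 1–3 prove (i) and show that extremal laws are nearly binary. Steps 4–6 make this exact.

### 1) Comparison of the Laws

**Lemma 3.** *For $\mu\in\mathcal M$, we have $Y^{\rm L}-W\le Y-W\le Y^{\rm U}-W$ in convex order. Consequently $E_{\rm U}\le E_\mu\le E_{\rm L}$ and $\sigma_{\rm L}\le\sigma_\mu\le\sigma_{\rm U}$. Each variance bound is attained only by the corresponding endpoint law.*

*Proof.* Let $y_0$ be the lower atom of $\mu_{\rm U}$. For $t\le y_0$, we have $F_1(t)\le e^t=F_1^{\rm U}(t)$. On $[y_0,C]$, the difference $F_1-F_1^{\rm U}$ is concave in $e^t$, and it vanishes for $t\ge C$. So the difference is first nonpositive and then nonnegative. Its total integral is zero because the means agree. Hence
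$$\int_{-\infty}^t(F_1^{\rm U}-F_1)\ge0\quad\text{for all }t,$$
which is the convex order. The difference of the variances is twice the integral of this expression over $t$. It vanishes only if $F_1=F_1^{\rm U}$, that is, $\mu=\mu_{\rm U}$.

Similarly, $F_1-F_1^{\rm L}$ vanishes up to $-C$, is concave in $e^t$ between the atoms of $\mu_{\rm L}$, and is nonpositive afterwards. This gives the other comparison. Finally, use $\mathbb Ee^{-s(Y-W)}=e^{\Lambda_\mu(s)}/(1-s)$ for $0<s<1$. ∎

### 2) Uniform Asymptotic Analysis

Let $J=\mathbf 1\{Y>0\}$.

**Lemma 4.** *Let $\mu_n\to\mu$ in $\mathcal M$, possibly along a subsequence, and put $m_n=\beta_n(\epsilon_n;\mu_n)/B_n(\mu_n)$.*

*(a) We have $\log m_n=O(1)$ and $\log B_n(\mu_n)=-nD+(\sigma_\mu+o(1))z_n\sqrt n$.*

*(b) If $\mu$ is binary with atoms at distance $h$, all limit points of $m_n$ lie in $[\underline m(h),\overline m(h)]$.*

*(c) If moreover $h>C$ and $m_n$ tends to an endpoint of this interval, then $v_n=\mathbb E_{\mu_n}\mathrm{Var}(Y\mid J)$ is $o(1/n)$.*

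*Proof.* Write $\Lambda=\Lambda_{\mu_n}$, $\sigma=\sigma_\mu$, $\kappa=\kappa_\mu$ and $z=z_n$. For large $n$ we have $c\le z=o(\sqrt n)$. The functions $\Lambda$ are analytic and uniformly bounded on a fixed disc about $0$.

The maximizer $s$ in $E_{\mu_n}(z^2/2n)$ solves $n(s\Lambda'(s)-\Lambda(s))=z^2/2$. Thus $s\sim z/(\sigma\sqrt n)\to0$. With $\tau=-n\Lambda'(s)$,
$$nE_{\mu_n}(z^2/2n)=\tau+z^2/2=nD-(\sigma+o(1))z\sqrt n.$$
This proves the second claim of (a).

*Inversion.* For $w=s+iu$, define
$$\chi(u)=e^{iu\tau/n}\frac{\mathbb Ee^{-wY}}{\mathbb Ee^{-sY}},\qquad \nu_n(du)=\sigma\sqrt{\frac n{2\pi}}\,\chi(u)^n\,du,\qquad g_n=\frac{e^{-z^2/2}}{\sigma\sqrt{2\pi n}}.$$
The two-sided Laplace transform of $\min\{1,e^x\}$ is $1/(w(1-w))$, so
$$\frac{F_n(\tau+x)}{g_n}=\int\frac{e^{wx}}{w(1-w)}\,\nu_n(du).\tag{3}$$

For a small fixed $\delta$, we have $|\chi(u)|\le e^{-cu^2}$ on $|u|\le\delta$. Now $|\chi|^{2\lfloor n/2\rfloor}$ is a characteristic function, and a triangular kernel has a nonnegative Fourier transform. Therefore
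$$\int(1-|u-u_0|/\delta)_+\,|\chi(u)|^{2\lfloor n/2\rfloor}du$$
is largest at $u_0=0$. It follows that
$$\sup_{u_0}|\nu_n|([u_0,u_0+1])\le A.\tag{4}$$

*The central part of (3).* Put
$$\zeta=u\sqrt{n\Lambda''(s)},\qquad \ell=s\sqrt{n\Lambda''(s)},\qquad a=\frac{\Lambda'''(s)}{6\Lambda''(s)^{3/2}\sqrt n}.$$
On $|u|\le\delta$, Taylor expansion gives
$$\chi(u)^n=e^{-\zeta^2/2}(1+a(i\zeta)^3)+O\big(n^{-1}(\zeta^4+\zeta^6)e^{-\zeta^2/4}\big).$$
The Mills ratio is
$$R(\ell)=\int_0^\infty e^{-\ell x-x^2/2}dx=\frac1{\sqrt{2\pi}}\int\frac{e^{-\zeta^2/2}}{\ell+i\zeta}\,d\zeta.$$
Dividing $(i\zeta)^3$ by $\ell+i\zeta$, we obtain
$$\int_{|u|\le\delta}\frac{\nu_n(du)}w=\sigma\sqrt n\,\big[R(\ell)+a(\ell^2-1-\ell^3R(\ell))+O(1/n)\big].$$

Expanding $\Lambda(0)=0$ about $s$ gives $z=\ell-a\ell^2+O(\ell s^2)$. Also $R'=\ell R-1$, $|R'|\le\ell^{-2}$ and $|R''|\le2\ell^{-3}$. The bracket is therefore
$$R(z)-a+O(s^2/\ell+1/n)=R(z)-a+o(n^{-1/2}).$$
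Since $\sigma\sqrt nR(z)=\epsilon_n/g_n$ and $-\sigma\sqrt n\,a\to\kappa$, the integral equals $\epsilon_n/g_n+\kappa+o(1)$.

The remaining kernel $e^{wx}/(w(1-w))-1/w$ is analytic at $0$, with value $x+1$. Its integral over $|u|\le\delta$ tends to $x+1$. So the function
$$f_n(x)=\frac{F_n(\tau-\kappa+x)-\epsilon_n}{g_n}$$
satisfies, locally uniformly in $x$,
$$f_n(x)=x+1+\int_{|u|>\delta}\frac{e^{w(x-\kappa)}}{w(1-w)}\,\nu_n(du)+o(1).\tag{5}$$

*Part (a).* By (4) and $|w(1-w)|\ge u^2$, the last integral has modulus at most $Ae^{s(x-\kappa)}$. The $f_n$ are concave in $e^x$. Hence every subsequence has a further subsequence converging locally uniformly to some $f$, and $|f(x)-x-1|\le A$.

The function $e^{-x}f(x)$ is negative far to the left, tends to $0$ at $+\infty$, and is positive somewhere. Each $e^{-x}f_n(x)$ is concave in $e^{-x}$, so the maximizers stay bounded. By (2), along the subsequence,
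$$m_n\to m:=\max_xe^{-x}f(x)\in[e^{-A},e^A].$$

*Part (b).* Put $\omega=2\pi/h$. On compact sets disjoint from $\omega\mathbb Z$, the modulus $|\chi|$ is eventually bounded away from $1$, so $|\nu_n|\to0$ there. Averaging (5) over $[x-h/2,x+h/2]$ multiplies its kernel by $\sinh(wh/2)/(wh/2)$. This factor vanishes at $w=ij\omega$ for integers $j\ne0$. By (4), the averaged integral tends to zero, and so
$$\frac1h\int_{x-h/2}^{x+h/2}f=x+1,\qquad f(x+h)=f(x)+h.\tag{6}$$

Averaging $f(x)\le me^x$ over $[-h/2,h/2]$ gives $m\ge\underline m(h)$.

For the other bound, concavity and (6) give
$$f(x+y)\ge f(x)+h\,\frac{e^y-1}{e^h-1},\qquad 0\le y\le h.$$
Averaging over $y$ yields $f(x)\le x+1+\psi(h)\le e^{x+\psi(h)}$. Thus $m\le\overline m(h)$.

*Part (c).* Equality in either bound forces $f$ to be affine in $e^x$ on an interval of length $h$. By (6), $f'-f''$ then consists of atoms of mass $h$ on a translate of $h\mathbb Z$. So the law of $S_n-\tau$, divided by $g_n$, converges vaguely to a measure of this form.

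Test this convergence against $(1-|x|/h)_+e^{-i\omega x}$. Inverting as in (3) gives
$$\left|\int\left(\frac{\sinh((w-i\omega)h/2)}{(w-i\omega)h/2}\right)^2\nu_n(du)\right|\to1.$$
Take $I=[\omega-\delta',\omega+\delta']$ with $\delta'<\omega/2$ and $(\omega+\delta')C<2\pi$. This is possible because $h>C$. The kernel has modulus at most $1+o(1)$, decays like $u^{-2}$, and vanishes at $ij\omega$ for $j\ne1$. As in (b), the complement of $I$ contributes $o(1)$. Hence
$$\liminf|\nu_n|(I)\ge1.\tag{7}$$

Split $\chi=\chi_0+\chi_1$ by restricting the expectation in its numerator to $J=0$ and $J=1$. Each cell has diameter at most $C$. For $Y,Y'$ in the same cell and $u\in I$, we therefore have $\cos u(Y-Y')\le1-c(Y-Y')^2$. Average this over independent copies from the conditional law tilted by $e^{-sY}$. The tilting density is bounded below, so
$$|\chi_0|+|\chi_1|\le1-cv_n\quad\text{on }I.$$

The conditional laws converge to the atoms of $\mu=\mu_p$. Thus $|\chi_0\chi_1|\to p(1-p)$ uniformly on $I$, and a branch $\varphi$ of $\arg(\chi_0\overline{\chi_1})$ tends to $h(u-\omega)$ in $C^1(I)$. The identity
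$$|\chi|^2=(|\chi_0|+|\chi_1|)^2-2|\chi_0\chi_1|(1-\cos\varphi)$$
gives
$$|\chi|^n\le e^{-cnv_n}\exp\{-n(p(1-p)-o(1))(1-\cos\varphi)\}.$$
Integrating in the variable $\varphi$ and using $\sigma^2=h^2p(1-p)$, we get $|\nu_n|(I)\le(1+o(1))e^{-cnv_n}$. With (7), this proves $nv_n\to0$. ∎

### 3) Binary Pairs and Proof of Part (i)

The following estimates are uniform on compact subsets of $\{0<q<p<1\}$. Write $\theta_n(p)=k+\vartheta$ and $\alpha=k/n$. Hoeffding's inequality and the Berry–Esseen theorem give
$$\alpha-p\to0,\qquad \alpha-p\le-c/\sqrt n.\tag{8}$$

Put $G=1/(1-e^{-h})=p(1-q)/(p-q)$. The ratios $\pi_{j+1}(q)/\pi_j(q)$ decrease in $j$, and tend to $e^{-h}$ when $j-k$ is bounded. Hence $\mathbb P_q(K\ge k)\sim G\pi_k(q)$. We also have
$$T_\theta'(x)=\pi_k(x)\Big[\frac kx-\vartheta\frac{k-nx}{x(1-x)}\Big],\qquad \partial_\theta T_\theta(x)=-\pi_k(x).$$
The functions $\theta_n$ and $b_n$ are continuous and piecewise smooth, and these identities yield
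$$\begin{gathered}\theta_n'\sim n,\qquad b_n(p,q)\sim(G-\vartheta)\pi_k(q),\\ \partial_p\log b_n\sim-\frac n{G-\vartheta},\qquad \partial_q\log b_n\sim n\frac{p-q}{q(1-q)}.\end{gathered}\tag{9}$$
For comparison, $\partial_pd(p\|q)=h$ and $\partial_qd(p\|q)=-(p-q)/(q(1-q))$.

Along $q=q(p)$, the derivative of $\log b_n$ with respect to $\theta$ is therefore $h-1/(G-\vartheta)+o(1)$. If $|p'-p|=O(1/n)$ and the phases are $\vartheta'$ and $\vartheta$, integration gives
$$\frac{b_n(p')}{b_n(p)}\sim\frac{N(\vartheta')}{N(\vartheta)},\qquad N(\vartheta)=e^{h\vartheta}(1-\vartheta/G).\tag{10}$$
The function $N$ is strictly log-concave, with $N(0)=N(1)=1$. Its maximum is $\overline m(h)/\underline m(h)$, attained at $\vartheta^*=G-1/h$. For large $n$, every phase occurs in every interval of length $2/n$.

**Lemma 5.** *For all large $n$, if $p\in[p_{\rm U},p_{\rm L}]$ and $\theta_n(p')=\theta_n(p)+1$, then $b_n(p')<b_n(p)$.*

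*Proof.* Let $q=q(p)$ and $\theta=\theta_n(p)$. For $x\in\{p,q\}$, define $x'$ by $T_{\theta+1}(x')=T_\theta(x)$. Put
$$\Pi=T_\theta-T_{\theta+1}=(1-\vartheta)\pi_k+\vartheta\pi_{k+1}.$$
Since $\frac d{dx}\mathbb P_x(K>j)=(n-j)\pi_j(x)/(1-x)$, for bounded $y$ we have
$$T_{\theta+1}'\Big(x+\frac yn\Big)=n\,\frac{1-\alpha}{1-x}\,\Pi(x)\exp\Big\{\frac{y(\alpha-x)}{x(1-x)}\Big\}\big(1+O(1/n)\big).$$
Solving $\int_x^{x'}T_{\theta+1}'=\Pi(x)$ gives $n(x'-x)=a(x,\alpha)+O(1/n)$, where
$$a(x,\alpha)=\frac{x(1-x)}{\alpha-x}\log\frac{\alpha(1-x)}{x(1-\alpha)},\qquad a(x,x)=1.$$
Consequently
$$n\big(d(p'\|q')-D\big)=h\,a(p,\alpha)-\frac{p-q}{q(1-q)}\,a(q,\alpha)+O(1/n).$$
The main term vanishes at $\alpha=p$. Its derivative in $\alpha$ there is
$$\frac{h(p-1/2)-1}{p(1-p)}+\frac h{p-q}=\frac{\psi(h)}{p(1-p)}>0,$$
where we used $p(1-p)/(p-q)=G-p$. By (8), $d(p'\|q')<D$ for large $n$. So $q(p')<q'$, and $b_n(p')<T_{\theta+1}(q')=b_n(p)$. ∎

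We now prove (i). The values $\Lambda_{\mu_p}(0)$ and $\Lambda_{\mu_p}'(0)$ do not depend on $p$, so $\partial_p\Lambda_{\mu_p}(s)=O(s^2)$. The maximizers in the definition of $E_{\mu_p}(z_n^2/2n)$ tend to zero. It follows that $B_n(\mu_p)\sim B_n(\mu_{\rm U})$ uniformly on $[p_{\rm U},p_{\rm U}+2/n]$.

Choose two points of this interval with phases $\vartheta^*$ and $0$. By (10), the ratio of their errors tends to $\overline m/\underline m$. Lemma 4(b) then forces the first error to be asymptotic to $\overline m(h_{\rm U})B_n(\mu_{\rm U})$.

Conversely, let $\mu_n$ be maximizers. Lemmas 3 and 4(a) exclude every limit point other than $\mu_{\rm U}$. Lemma 3 gives $B_n(\mu_n)\le(1+o(1))B_n(\mu_{\rm U})$, and Lemma 4(b) gives $\limsup m_n\le\overline m(h_{\rm U})$. This proves the first formula, and also shows that $m_n\to\overline m(h_{\rm U})$.

For minimizers, use the point of phase $0$ in $[p_{\rm L}-2/n,p_{\rm L}]$ and reverse the inequalities. We obtain $\mu_n\to\mu_{\rm L}$, $m_n\to\underline m(h_{\rm L})$ and the second formula. ∎

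Both $h_{\rm U}$ and $h_{\rm L}$ exceed $C$. By Lemma 4(c), every sequence of maximizers or of minimizers therefore has $nv_n\to0$.

### 4) Merging the Alphabet

Let $\mu_n$ be such a sequence. Observing only $J$ gives the Bernoulli pair $p=P(Y>0)$, $q=Q(Y>0)$. In Steps 4–6, the quantities $p,q,y_0,y_1,h$ refer to this pair. They converge to those of the relevant endpoint. Fix $C<\rho<\rho'<\lim h$, and put
$$\eta(x)=x+e^{-x}-1,\qquad \xi=Y-y_J,\qquad \gamma_j=\mathbb E[\xi\mid J=j],\qquad \gamma=\mathbb E\xi=D-d(p\|q).$$

We have $|\xi|\le C$ and $\mathbb E[e^{-\xi}\mid J]=1$. So $\gamma_j=\mathbb E[\eta(\xi)\mid J=j]\ge c\,\mathbb E[\xi^2\mid J=j]$, and $\gamma=0$ exactly when $\mu_n$ is binary. Moreover,
$$\gamma_j=\log\mathbb E\big[e^{-(Y-\mathbb E[Y\mid J])}\mid J=j\big]\le A\,\mathrm{Var}(Y\mid J=j),$$
so $n\gamma\to0$.

Let $K=\sum J_i$, $\Xi=\sum\xi_i$ and $t_j=jy_1+(n-j)y_0$, so that $S_n=t_K+\Xi$. Write $\mathbb E_j$ for expectation given $K=j$. Under this conditioning, $\Xi$ is distributed as a sum of independent terms, $j$ from the upper cell and $n-j$ from the lower one. Hence
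$$\mathbb E_je^{-\Xi}=1,\qquad \mathbb E_j\eta(\Xi)=\mathbb E_j\Xi=j\gamma_1+(n-j)\gamma_0.\tag{11}$$
The last quantity is $O(n\gamma)$ for all $j$, and is $(1+o(1))n\gamma$ when $j/n-p\to0$. In particular, $\Xi\to0$ in conditional probability, uniformly in $j$.

We also need the uniform tail estimate
$$\mathbb E_j\big[e^{2|\Xi|};\,|\Xi|>\rho\big]=o(n\gamma).\tag{12}$$
The left side is zero if $\gamma=0$. Otherwise, Taylor's formula gives $\mathbb E_je^{\pm\lambda\Xi}\le\exp(An\gamma\lambda^2e^{\lambda C})$ for $\lambda\ge1$. Choose $C<C'<\rho$ and $\lambda=-\log(n\gamma)/C'$. The bound then tends to $1$, so the left side of (12) is at most $3e^{-(\lambda-2)\rho}=O((n\gamma)^{\rho/C'})$.

Let $F_n^{\rm b}$ be the function $F_n$ of the merged pair. Conditioning on $K$ gives
$$F_n^{\rm b}(t)-F_n(t)=\sum_j\pi_j(p)\Delta_j(t-t_j),\qquad \Delta_j(x)=\begin{cases}\mathbb E_j(1-e^{x-\Xi})_+,&x\ge0,\\ \mathbb E_j(e^{x-\Xi}-1)_+,&x\le0.\end{cases}\tag{13}$$
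By (12), $\Delta_j(x)\le e^{-|x|}o(n\gamma)$ for $|x|\ge\rho$. If $k=\theta_n(p)+O(1)$, log-concavity of the binomial law gives $\pi_j(p)\le\pi_k(p)e^{o(1)|j-k|}$. Thus, for $t\in[t_{k-1},t_k]$,
$$\sum_{j:\,|t-t_j|\ge h}\pi_j(p)\Delta_j(t-t_j)=o(n\gamma)\,\pi_k(p).\tag{14}$$

Apply (2) at $t=t_k$ with $k=\lfloor\theta_n(p)\rfloor$. We have $\Delta_k(0)\to0$ and $e^{-t_k}\pi_k(p)=\pi_k(q)$. So (9), (13) and (14) give $\beta_n(\epsilon_n;\mu_n)\ge(1-o(1))b_n(p,q)$. Merging cannot reduce the error, and therefore $\beta_n(\epsilon_n;\mu_n)\sim b_n(p,q)$.

Let $\tilde p$ be the point of $[p_{\rm U},p_{\rm L}]$ nearest to $p$. We have $|q-q(p)|=O(\gamma)$ and $|y_0|,|y_1|\le C$. By (1),
$$|\tilde p-p|+|q(\tilde p)-q|=O(\gamma).$$
Then (9) gives $\theta_n(\tilde p)-\theta_n(p)\to0$ and $b_n(\tilde p)\sim\beta_n(\epsilon_n;\mu_n)$. Every phase is available at a point of $[p_{\rm U},p_{\rm L}]$ within $2/n$ of $\tilde p$. Since $\mu_n$ is extremal, (10) now implies the following.

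- For maximizers, the phase of $p$ is $\vartheta^*+o(1)$.
- For minimizers, $\theta_n(p)$ is within $o(1)$ of an integer.

### 5) Upper Bound Analysis

Suppose that the maximizers have $\gamma>0$ along a subsequence. We show that $\mu_{\tilde p}$ has a strictly larger error.

On the segment from $(p,q)$ to $(\tilde p,q(\tilde p))$, the phase is $\vartheta^*+o(1)$. There (9) reads $\nabla\log b_n=-n\nabla d+o(n)$. Hence
$$b_n(\tilde p)=b_n(p,q)\big[1-(1+o(1))n\gamma\big].\tag{15}$$

Write $\theta_n(p)=k+\vartheta$. For $\mu_n$, use the test $\phi$ that rejects $H_0$ when $K<k$ and accepts it when $K>k$. When $K=k$, it rejects if $\Xi<x_n$ and randomizes if $\Xi=x_n$, so that $\mathbb E_k\phi=\vartheta$. Its level is $\epsilon_n$. Also $x_n\to0$, because $\Xi\to0$ in probability and $\vartheta$ stays away from $0$ and $1$.

Given $K=k$, the density of $Q^n$ relative to $P^n$ is $e^{-\Xi}$. The Type II error of $\phi$ is thus $b_n(p,q)-\pi_k(q)\Gamma$, where
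$$\Gamma=\mathbb E_k\big[(e^{-\Xi}-e^{-x_n})(\phi-\vartheta)\big]=e^{-x_n}\,\mathbb E_kH(\Xi-x_n),$$
$$H(x)=\vartheta(1-e^{-x})_++(1-\vartheta)(e^{-x}-1)_+.$$

The ratio $\eta(x)/|1-e^{-x}|=|x/(1-e^{-x})-1|$ increases strictly with $|x|$ on each half-line. It equals $h\vartheta^*$ at $x=h$ and $h(1-\vartheta^*)$ at $x=-h$. Since $\rho'<\lim h$, for large $n$ we have
$$hH(x)\ge(1+c)\eta(x),\qquad |x|\le\rho'.$$
By (11),
$$\mathbb E_k\eta(\Xi-x_n)=\mathbb E_k\Xi+\eta(-x_n)\ge(1-o(1))n\gamma.$$
By (12), the event $|\Xi-x_n|>\rho'$ contributes only $o(n\gamma)$ to this expectation. Therefore $h\Gamma\ge(1+c-o(1))n\gamma$.

Finally, (9) gives $\pi_k(q)\sim h\,b_n(p,q)$. Comparing with (15),
$$\beta_n(\epsilon_n;\mu_n)\le b_n(p,q)\big[1-(1+c-o(1))n\gamma\big]<b_n(\tilde p).$$
This contradicts maximality, so all maximizers are binary for large $n$. By Lemma 5, a maximizing $p$ satisfies $\theta_n(p)<\theta_n(p_{\rm U})+1$. Hence $p\le p_{\rm U}+2/n$, which proves (ii). ∎

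### 6) Lower Bound Analysis

Let $\mu_n$ be minimizers, and let $k$ be the integer nearest to $\theta_n(p)$. Write
$$\epsilon_n=\mathbb P_p(K<k)+\zeta\,\pi_k(p),\qquad V=\mathbb P_q(K\ge k).$$
Then $\zeta=(1+o(1))(\theta_n(p)-k)\to0$.

Define $\hat p$ by $\theta_n(\hat p)=k$. We have $k=\theta_n(\tilde p)+o(1)\le\theta_n(p_{\rm L})+o(1)$. The phase assumption in (iii) gives $k\le k_n$ for large $n$, so $\mu_{\hat p}\in\mathcal M$.

By (9), $n(\hat p-p)=-(1+o(1))\zeta$. Expanding $d(\hat p\|q(\hat p))-d(p\|q)=\gamma$ gives
$$n\frac{p-q}{q(1-q)}\,(q(\hat p)-q)=-h\zeta-n\gamma+o(|\zeta|+n\gamma).$$
Since $V=b_n(\hat p,q)$, another use of (9) yields
$$b_n(\hat p)/V=1-h\zeta-n\gamma+o(|\zeta|+n\gamma).\tag{16}$$

To bound the error of $\mu_n$, take $t=t_{k-1}+x$ with $0<x<h$. Then
$$F_n^{\rm b}(t)=\mathbb P_p(K<k)+e^tV,\qquad e^{-t}\pi_k(p)\sim\lambda(x)V,$$
where $\lambda(x)=e^{-x}(e^h-1)$. Also $\pi_{k-1}(p)\sim\pi_k(p)$. From (2), (13) and (14),
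$$\frac{\beta_n(\epsilon_n;\mu_n)}V\ge1-\lambda(x)\zeta-(1+o(1))\lambda(x)\big[\Delta_{k-1}(x)+\Delta_k(x-h)\big]-o(|\zeta|+n\gamma).\tag{17}$$

Let $x^*\in(0,h)$ solve $\lambda(x^*)=h$. Direct substitution gives
$$\eta(y)-h(1-e^{x^*-y})=\eta(y-h),\qquad \eta(y)-h(e^{x^*-h-y}-1)=\eta(y+h).$$
Both right sides are bounded away from zero for $|y|\le\rho$. Put $\eta_\pm(y)=\eta(y)\mathbf 1\{\pm y>0\}$. By continuity, there are fixed $c,c'>0$ such that, for $|x-x^*|\le c'$ and $|y|\le\rho$,
$$\lambda(x)(1-e^{x-y})_+\le(1-c)\eta_+(y),\qquad \lambda(x)(e^{x-h-y}-1)_+\le(1-c)\eta_-(y).$$

The laws of $\Xi$ given $K=k-1$ and given $K=k$ differ in one independent summand. In either cell, that summand has mean and second moment $O(\gamma)$. Since $\eta_+'$ is bounded and Lipschitz, $\mathbb E_{k-1}\eta_+(\Xi)=\mathbb E_k\eta_+(\Xi)+O(\gamma)$. With (11) and (12), this gives
$$\lambda(x)\big[\Delta_{k-1}(x)+\Delta_k(x-h)\big]\le(1-c+o(1))n\gamma.$$

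In (17), choose $x=x^*+c'$ if $\zeta\ge0$, and $x=x^*-c'$ otherwise. Then $-\lambda(x)\zeta\ge-h\zeta+c|\zeta|$. After decreasing $c$, we obtain
$$\beta_n(\epsilon_n;\mu_n)/V\ge1-h\zeta-n\gamma+c(|\zeta|+n\gamma).$$
Comparison with (16) contradicts minimality unless $\zeta=\gamma=0$. So for large $n$ we have $\mu_n=\mu_p$ with $\theta_n(p)=k\le k_n$. Lemma 5 forces $k=k_n$, which proves (iii). ∎

### 7) The Exceptional Levels

Under the assumption of (iv), fix a large $n$ and put $k=\theta_n(p_{\rm L})\ge2$. By (iii), $\mu_{\rm L}$ is the only minimizer at level $\epsilon_n$.

Suppose that binary laws $\mu_p$ are minimizers along a sequence of levels $\epsilon\uparrow\epsilon_n$. By continuity and uniqueness, $p\to p_{\rm L}$. Since $p\le p_{\rm L}$, we eventually have $p>p_{\rm U}$ and
$$\mathbb P_p(K<k-1)<\epsilon<\mathbb P_p(K\le k-1).$$
Fix such $\epsilon$ and $p$. Let $y_0,y_1$ be the atoms of $\mu_p$, and let $t=(k-1)y_1+(n-k+1)y_0$.

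Consider the laws $(1-\lambda)\mu_p+\lambda\mu_{\rm U}\in\mathcal M$. The strict inequalities $\mathbb P(S_n<t)<\epsilon<\mathbb P(S_n\le t)$ persist for small $\lambda$, so the same $t$ attains (2). The derivative of the error at $\lambda=0$ is therefore
$$ne^{-t}\,\mathbb E_{\mu_p}\big[(F_1^{\rm U}-F_1^{\mu_p})(t-S_{n-1})\big].$$
The argument $t-S_{n-1}$ lies in $y_0+h\mathbb Z$. On that lattice, $F_1^{\mu_p}(x)=\min\{1,e^x\}\ge F_1^{\rm U}(x)$. The inequality is strict at $x=y_1$, because $y_1<C$, and this value has positive probability. The derivative is negative, so $\mu_p$ is not a minimizer. This contradiction proves (iv). ∎

### 8) Proof of Proposition 1

Convex order is preserved by adding an independent variable. We can therefore use Lemma 3 to replace the summands of $S_n-W$ one at a time, pairing each with the same $W$. This gives
$$\int_{-\infty}^tF_n\le\int_{-\infty}^tF_n^{\rm U}\quad\text{for all }t.$$

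On the lattice carrying $S_n^{\rm U}$, the values of $F_n^{\rm U}$ are the convolution of a binomial law with the sequence $\min\{1,e^{jh_{\rm U}}\}$. Both sequences are log-concave, so their convolution is too. Its log-linear interpolation $\tilde F$ is thus log-concave and nondecreasing. Between lattice points $F_n^{\rm U}$ is log-convex, so
$$F_n^{\rm U}(t)\le\tilde F(t)\le F_n^{\rm U}(t+h_{\rm U}).$$

If $\tilde F(t)<1$, let $\lambda>0$ be the right derivative of $\log\tilde F$ at $t$. Then
$$\frac{F_n(t)}\lambda\le\int_{-\infty}^{t+1/\lambda}F_n\le\int_{-\infty}^{t+1/\lambda}\tilde F(t)e^{\lambda(x-t)}dx=\frac{e\tilde F(t)}\lambda.$$
So $F_n(t)\le eF_n^{\rm U}(t+h_{\rm U})$, and this is trivial when $\tilde F(t)=1$. Substituting in (2) proves the upper bound. The lower bound holds because $\mu_{\rm U}\in\mathcal M$. ∎
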